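# Reconstruction: A Threshold for Maximum-Margin Solutions under a Generic Generative Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples can often be reconstructed from a homogeneous network that has converged in direction to a KKT point of the maximum-margin problem. In general, however, the KKT conditions alone do not determine the data. This paper works out what they determine when the data come from a known generator with $k$ latent dimensions. The generator is any $C^1$ map plus a generic polynomial perturbation.

We assign to each training example a number called its exposure. For every semialgebraic homogeneous network, including deep ReLU networks, each example with exposure greater than $k$ is almost surely recovered exactly from the KKT direction. The recovery rule is an exhaustive search that has no false positives and does not depend on the optimiser. If the KKT direction is isolated, no method exactly recovers an example with exposure less than $k$. For a linear classifier in $\mathbb R^d$ with $s$ support vectors, each support vector has exposure $(d-1)/s$. We also show that exact posterior sampling, from the weights of an AdaDelta flow that has fitted the data, recovers the examples above the threshold as training time tends to infinity.

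## Contents

1. Reconstruction algorithm
2. Geometric formulation of reconstruction
3. Maximum-margin reconstruction
4. Exposure in linear and deep models
5. Reconstruction after finite training time

## 1 Reconstruction algorithm

Semler [1] showed that the AdaDelta flow on separable linear data converges in direction to the maximum-margin classifier. The motivation was that a diffusion model, trained on a dataset generated with AdaDelta, gave good reconstructions. That chapter does not describe the model, and we idealise it as a sampler from the posterior of the training set given the weights. Convergence is then only half of an explanation. A linear classifier is a single weighted sum of its support vectors, and it is unclear why anything should be able to separate the summands.

The same gap exists for neural networks. Haim et al. [2] reconstructed training images by solving the KKT equations, and asked why the solutions found are real examples. Such methods can also return plausible images that were never in the training set [3]. Without a prior, the equations can have infinitely many solutions [4], and Jacobian rank conditions give local families of solutions for networks trained with weight decay [5]. Recovery guarantees are known for univariate data [6] and for wide two-layer networks with polynomial activations of degree at least three [7]. Other guarantees rely on infinite or sufficiently large width [8, 9]. To our knowledge, no earlier result says which examples a KKT point of a general network determines under a generative prior.

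We analyse the following rule. KKT directions and the exposures $e_j$ are defined in Section 2.

**Algorithm 1** Certified reconstruction

```
Input: unit weight vector θ, generator G : R^k → R^d, sample size N
Initialise E(θ) = ∅
for all distinct z'_1, ..., z'_N in R^k and all labels y' do
    Let X' = (G(z'_1), ..., G(z'_N))
    if θ is a KKT direction of (X', y') then
        Add to E(θ) every x'_j with e_j(X', y', θ) > k
end for
```

Exposure depends only on the KKT conditions near the candidate dataset. The main point of Theorem 5 is that this local test gives a global guarantee: *however a candidate was found, each of its points with exposure above $k$ is a real training example.*

Algorithm 1 uses exact weights and is not efficient. Section 5 gives a finite search for a more specific generator.

Perturbing a map by a generic polynomial is an idea from embedding theory [10], and generative priors were used for compressed sensing in [11]. Here the measurement is the training procedure, which is nonlinear and depends on a secret initialisation.

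## 2 Geometric formulation of reconstruction

A dataset consists of $X=(x_1,\dots,x_N)\in V:=(\mathbb R^d)^N$ and labels $y\in\{\pm1\}^N$. Throughout, the network $\Phi(\theta,x)$ is locally Lipschitz, semialgebraic, and positively homogeneous in $\theta\in\mathbb R^p$. This includes bias-free ReLU networks of any depth, with convolutions and max-pooling. We write $\partial$ for the Clarke subdifferential.

**Definition 1** (KKT direction). *For a unit vector $\theta$, let $\gamma=\min_i y_i\Phi(\theta,x_i)$ and let $I$ be the set of indices attaining the minimum. Then $\theta$ is a KKT direction of $(X,y)$ if $\gamma>0$ and*

$$\theta\in\sum_{i\in I}\lambda_i y_i\,\partial_\theta\Phi(\theta,x_i)\quad\text{for some }\lambda_i\ge0.$$

*The points indexed by $I$ are the support vectors, and $s=|I|$.*

Equivalently, a positive multiple of $\theta$ is a KKT point of $\min\frac12|w|^2$ subject to $y_i\Phi(w,x_i)\ge1$ for all $i$.

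Let $K(\theta,y)$ be the set of $X$ for which $\theta$ is a KKT direction. For $X\in K(\theta,y)$, let $T\subseteq V$ be the linear span of all limits of

$$\frac{X'-X}{|X'-X|},\qquad X'\in K(\theta,y)\setminus\{X\},\quad X'\to X.$$

If $K(\theta,y)$ is a manifold near $X$, then $T$ is its tangent space.

For $S\subseteq[N]$, let $V_S\subseteq V$ consist of the perturbations supported on $S$. Let $b(S)$ be the dimension of the image of $V_S$ in $V/T$. It counts the first-order constraints that $\theta$ places on the examples in $S$ when the others are fixed. The function $b$ is increasing and submodular, and $b(\emptyset)=0$.

**Definition 2** (Exposure). *The exposure of example $i$ is*

$$e_i=e_i(X,y,\theta)=\min_{S\ni i}\ \max_{\emptyset\ne R\subseteq S}\ \frac{b(S)-b(S\setminus R)}{|R|}.\tag{1}$$

Write $\pi_R$ for the projection onto the examples in $R$. Since $b(S)=d|S|-\dim(T\cap V_S)$, rank-nullity gives

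$$b(S)-b(S\setminus R)=d|R|-\dim\pi_R(T\cap V_S).\tag{2}$$

Thus $0\le e_i\le d$, and replacing $T$ by a larger subspace cannot increase $e_i$. If $i\notin I$, then $V_{\{i\}}\subseteq T$ and $e_i=0$.

The exposures form Fujishige's lexicographically optimal base of $b$ [12]. We include a proof of the property that we need.

**Lemma 3** (The exposures share out the constraints). *Define $e_i$ by (1) for any submodular $b$ with $b(\emptyset)=0$. Every set of the form $S=\{i:e_i\le a\}$ satisfies $\sum_{i\in S}e_i=b(S)$. In particular, $\sum_i e_i=b([N])$.*

*Proof.* Put $S_0=\emptyset$. Until $[N]$ is reached, choose $S_j\supsetneq S_{j-1}$ to minimise

$$\mu_j=\frac{b(S_j)-b(S_{j-1})}{|S_j\setminus S_{j-1}|}.$$

We have $\mu_j\le\mu_{j+1}$, since otherwise $S_{j+1}$ would have been a better choice than $S_j$. For any $S$, submodularity gives

$$b(S)-b(S\cap S_{j-1})\ge b(S\cup S_{j-1})-b(S_{j-1})\ge\mu_j|S\setminus S_{j-1}|.\tag{3}$$

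Hence $e_i\ge\mu_j$ for $i\in S_j\setminus S_{j-1}$.

For $U\subseteq S_j$, apply (3) at level $l$ to $U\cap S_l$ and sum over $l\le j$:

$$b(U)\ge\sum_{l\le j}\mu_l\,|U\cap(S_l\setminus S_{l-1})|.$$

Equality holds for $U=S_j$, so $b(S_j)-b(U)\le\mu_j|S_j\setminus U|$. Therefore $e_i=\mu_j$ on $S_j\setminus S_{j-1}$. Each sublevel set of $e$ is one of the $S_j$, and the sum telescopes. □

## 3 Maximum-margin reconstruction

**Assumption 4.**

1. *The generator is $G=G_0+A\varphi$, where $G_0:\mathbb R^k\to\mathbb R^d$ is any $C^1$ map and $1\le k<d$. The vector $\varphi$ lists the monomials of degree at most $2N$, and $A$ is a matrix of coefficients.*
2. *The examples are $x_i=G(z_i)$. The latents and labels $(z,y)$ have a fixed joint law under which $z=(z_1,\dots,z_N)$ has a density.*
3. *The unit vector $\theta$ is a fixed Borel function of $(X,y,\xi)$, where $\xi$ is an independent random seed.*

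The third item allows any optimiser and any secret initialisation. It says that training sees the generator only through the examples. The results hold for almost every $A$, so the perturbation can be arbitrarily small. Some genericity is needed, since a linear generator merely reproduces the problem without a prior in dimension $k$.

**Theorem 5** (Reconstruction threshold). *Under Assumption 4, the following hold for Lebesgue-almost every $A$.*

1. *Almost surely, $E(\theta)\subseteq\{x_1,\dots,x_N\}$. When $\theta$ is a KKT direction of $(X,y)$, the set $E(\theta)$ contains every $x_i$ with $e_i>k$.*
2. *Almost surely, a sample from the conditional law of $X$ given $\theta$ contains every point of $E(\theta)$.*
3. *Consider any Borel rule that maps $\theta$ and an independent seed to a finite list of points. The rule may depend on $G$. For each $i$,*

$$\Pr\big(\theta\text{ is an isolated KKT direction of }(X,y),\ e_i<k,\ x_i\text{ is in the list}\big)=0.$$

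Here "isolated" means isolated in the set of KKT directions of the same dataset. The first two parts need no isolation, differentiability or uniqueness of multipliers, and there is no restriction on $N$. The theorem does not decide the boundary case $e_i=k$.

The proof has four steps:

- Show that new points of a generic generator avoid sets of high codimension.
- Show that a false reconstruction with high exposure would lie in such a set.
- Identify $T$ with the kernel of a Jacobian at an isolated KKT direction.
- Move an example with low exposure along the generator without changing $\theta$.

In the proofs we give $A$ the standard Gaussian law, independently of $(z,y,\xi)$. By Fubini's theorem, an almost sure statement then holds for almost every fixed $A$.

Polynomials of degree at most $2N$ interpolate arbitrary values at $2N$ distinct points, and arbitrary values and gradients at $N$ distinct points. So for fixed distinct latents, $X$ and the Jacobians $J_i=DG(z_i)$ have a joint density. In particular, $X$ almost surely avoids any fixed null set.

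We also use two standard facts [13]. First-order definitions preserve semialgebraicity, so the KKT relation, $b(S)$ and $e_i$ are semialgebraic in $(X,\theta)$. Also, the domain of a semialgebraic map splits into finitely many $C^1$ cells on which the map is $C^1$ with constant rank. The image of each cell has dimension equal to that rank.

**Lemma 6** (New points avoid thin sets). *Fix distinct $z_1,\dots,z_N$ and a value of $X$. Let $\mathcal A$ be the affine space of matrices $A$ for which $G(z_i)=x_i$ for all $i$. Let $1\le n\le N$, and let $Y\subseteq(\mathbb R^d)^n$ be semialgebraic with $\dim Y<(d-k)n$. For almost every $A\in\mathcal A$, there are no distinct $\zeta_1,\dots,\zeta_n\notin\{z_1,\dots,z_N\}$ with $(G(\zeta_1),\dots,G(\zeta_n))\in Y$.*

*Proof.* We may assume that $Y$ is the image of a $C^1$ map $f$ on an open subset of $\mathbb R^q$, where $q<(d-k)n$.

Let $\mathcal A_0$ be the linear space parallel to $\mathcal A$. For each allowed tuple $\zeta$, interpolation shows that $L_\zeta:B\mapsto(B\varphi(\zeta_j))_j$ maps $\mathcal A_0$ onto $(\mathbb R^d)^n$. Near any one allowed tuple, we can therefore choose a fixed $dn$-dimensional subspace $\mathcal B\subseteq\mathcal A_0$ on which every $L_\zeta$ is invertible.

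Fix $A_1\in\mathcal A$, with generator $G_1$. If the generator for $A_1+B$, with $B\in\mathcal B$, sends a tuple in this neighbourhood into $Y$, then $B$ is in the image of

$$(\zeta,a)\longmapsto (L_\zeta|_{\mathcal B})^{-1}\big(f(a)-(G_1(\zeta_j))_j\big).$$

This is a $C^1$ map from a space of dimension $kn+q<dn$, so its image is null in $\mathcal B$. Apply Fubini's theorem, and cover the allowed tuples by countably many such neighbourhoods. □

**Lemma 7** (No false positives). *Almost surely, $E(\theta)\subseteq\{x_1,\dots,x_N\}$.*

*Proof.* The set of $(A,z,\theta)$ for which this fails is a projection of a $\sigma$-compact set, so it is Borel. Condition on $(z,y,\xi,X)$. This fixes $\theta$ and leaves $A$ with a density on $\mathcal A$.

Fix labels $y'$, sets $\emptyset\ne R\subseteq S\subseteq[N]$, and a map $\iota:[N]\setminus S\to[N]$. Write $T'$ and $b'$ for the objects of Section 2 at $(X',y',\theta)$. Define the semialgebraic set

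$$Z=\big\{X'\in K(\theta,y'):\ x'_j=x_{\iota(j)}\text{ for }j\notin S,\quad b'(S)-b'(S\setminus R)>k|R|\big\}.$$

Split $Z$ into cells on which $\pi_R$ has constant rank. A tangent vector to a cell at $X'$ is the velocity of a curve in $K(\theta,y')$ that fixes the examples outside $S$. It therefore belongs to $T'\cap V_S$. By (2), the rank of $\pi_R$ on each cell is less than $(d-k)|R|$, and so

$$\dim\pi_R(Z)<(d-k)|R|.$$

There are finitely many choices of $(y',S,R,\iota)$. Almost surely, the conclusion of Lemma 6 holds for all of the resulting sets $\pi_R(Z)$.

Now take any candidate $(z',y')$ in Algorithm 1 for which $\theta$ is a KKT direction. Let

$$S=\{j:z'_j\notin\{z_1,\dots,z_N\}\},$$

and let $\iota$ match the other latents to the training latents. Suppose some $j\in S$ has exposure greater than $k$. By (1), there is a nonempty $R\subseteq S$ for which $X'\in Z$. The new latents $(z'_l)_{l\in R}$ are then mapped into $\pi_R(Z)$, which has been excluded. So every point added by the algorithm has its index outside $S$ and is a training example. □

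This gives recovery above the threshold. The next two lemmas deal with the other side.

**Lemma 8** (Isolated KKT directions vary smoothly). *Fix $y$. There are finitely many $C^1$ semialgebraic maps $F$, defined on open subsets of $V$, with the following property. For almost every $X$, each isolated KKT direction $\theta$ of $(X,y)$ satisfies $\theta=F(X)$ and $T=\ker DF(X)$ for one of these maps.*

*Proof.* The pairs $(X,\theta)$ with $\theta$ isolated form a semialgebraic set with finite fibres over $X$. By cell decomposition, outside a lower-dimensional set of datasets it is a finite union of graphs of $C^1$ maps $F$ on open sets.

Consider the distance from $F(X)$ to the other KKT directions of $(X,y)$, truncated at $1$. This is a positive semialgebraic function, so it is continuous near almost every $X$. Near $(X,F(X))$, the whole KKT relation is then the graph of $F$. Thus $K(\theta,y)$ agrees with $F^{-1}(\theta)$ near $X$. Almost everywhere $DF$ has locally constant rank, and then this fibre is a manifold with tangent space $\ker DF(X)$. □

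By Lemma 3, the total exposure at such a point equals $\operatorname{rank}DF(X)$. This is the number of directions in which the trained weights respond to the data.

**Lemma 9** (Low exposure leaves a latent coordinate free). *Let $T\subseteq V$ be any subspace for which (1) gives $e_i<k$. There is a set $S\ni i$ such that, for almost all $d\times k$ matrices $J_j$, the map*

$$\{\zeta\in(\mathbb R^k)^S:\zeta_{i,1}=0\}\longrightarrow (V_S+T)/T,\qquad\zeta\longmapsto(J_j\zeta_j)_{j\in S}+T$$

*is onto. In particular, some $\zeta$ supported on $S$ has $\zeta_{i,1}=1$ and $(J_j\zeta_j)_j\in T$.*

*Proof.* Choose $S$ attaining the minimum in (1). By integrality,

$$b(S)-b(S\setminus R)\le k|R|-1\qquad(\emptyset\ne R\subseteq S).\tag{4}$$

We use the defect form of Rado's theorem [14]. For subspaces $Y_1,\dots,Y_n$, the greatest dimension spanned by a choice of one vector from each is

$$\min_{B\subseteq[n]}\Big(\dim\sum_{l\in B}Y_l+n-|B|\Big).$$

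List the image of $V_{\{j\}}$ in $V/T$ a total of $k$ times for each $j\in S\setminus\{i\}$, and $k-1$ times for $j=i$. Given a sublist $B$, let $R$ be the set of indices in $S$ with no copy in $B$. If $R$ is empty, the bracket is at least $b(S)$. Otherwise it is at least $b(S\setminus R)+k|R|-1$, which is at least $b(S)$ by (4).

Some choice of columns for the $J_j$ therefore makes the map onto. Surjectivity follows from the nonvanishing of a minor, so it holds for almost every choice. For the last claim, use surjectivity to cancel the first column of $J_i$ modulo $T$. □

*Proof of Theorem 5.* The inclusion in part 1 is Lemma 7. When $\theta$ is a KKT direction, the true dataset is one of the candidates, which gives the rest of part 1.

For part 2, fix $A$ and draw $(z',y',\xi')$ from the conditional law given $\theta$. This triple has the same law as $(z,y,\xi)$, and almost surely produces the same $\theta$. Part 1, applied to it, shows that its dataset contains $E(\theta)$.

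For part 3, fix $y$ and a map $F$ from Lemma 8. On the open set where it is defined, put

$$H(z)=F(G(z_1),\dots,G(z_N)).$$

Let $q(X)$ be the maximum rank of $DF(X)\operatorname{diag}(J_1,\dots,J_N)$ over all matrices $J_j$. This function is semialgebraic and integer-valued, so it is locally constant almost everywhere.

Recall that $(X,J)$ has a density for each fixed tuple of distinct latents. For almost every $A$, the following therefore hold at almost every $z$ in the domain of $H$:

- $q$ is constant near $X$, and $\operatorname{rank}DH(z)=q(X)$.
- $J_i$ is injective.
- If the exposure defined by $\ker DF(X)$ satisfies $e_i<k$, then $\ker DH(z)$ contains a vector with $\zeta_{i,1}=1$, by Lemma 9.

Take such a point with $e_i<k$. The rank of $DH$ is lower semicontinuous and is at most $q=q(X)$ nearby, so it is locally constant.

Choose $q$ components $a$ of $H$ with independent differentials. The differential of $u=z_{i,1}$ is independent of these, because it does not vanish on $\ker DH(z)$. Complete them to $C^1$ coordinates $(a,u,w)$ on a small box. Since the rank is $q$ throughout the box, $H$ depends only on $a$. Shrink the box so that $G$ is injective on the values taken by $z_i$.

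Fix the seed of the rule. For fixed $(a,w)$, the list produced from $H(z)$ is fixed, while $x_i$ is an injective function of $u$. Only finitely many values of $u$ put $x_i$ in the list. By Fubini's theorem, the successful $z$ form a null subset of the box.

Countably many boxes suffice, there are finitely many pairs $(y,F)$, and $z$ has a density. This proves part 3. □

## 4 Exposure in linear and deep models

Throughout this section, Assumption 4 holds and $\theta$ is a KKT direction. Conclusions hold almost surely, for almost every $A$. We begin with the setting of [1].

**Corollary 10** (Linear classifiers). *For $\Phi(\theta,x)=\theta\cdot x$, every support vector has exposure*

$$e_i=\frac{d-1}{s}.$$

*If $ks<d-1$, all support vectors are recovered. If $ks>d-1$, no rule recovers any training example, in the sense of Theorem 5(3).*

*Proof.* Put $u_i=y_ix_i$. Outside a null set of datasets:

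- Any collection of at most $d$ of the $u_i$ is independent.
- No $d+1$ of them lie on an affine hyperplane.
- For $1\le|B|\le d$, the least-norm solution of $u_l\cdot w=1$ for $l\in B$ does not satisfy $u_j\cdot w=1$ for any $j\notin B$.

Hence $s\le d$ and the support vectors are independent. Applying the third property to $B=\{l:\lambda_l>0\}$ shows that $\lambda_i>0$ throughout $I$.

These properties persist near $X$. So $K(\theta,y)$ is locally defined by two conditions: the numbers $\theta\cdot u'_i$ agree for $i\in I$, and $\theta\in\operatorname{span}\{u'_i:i\in I\}$.

Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the complements of the original and perturbed spans. The second condition is locally equivalent to $\Pi\Pi'\theta=0$, and

$$\Pi'\theta=-\Pi'\sum_{i\in I}\lambda_i(u'_i-u_i).$$

For perturbations $v_i$ of the $u_i$, the linearised conditions are therefore

$$\theta\cdot v_i\text{ agree for }i\in I,\qquad\sum_{i\in I}\lambda_i\Pi v_i=0.$$

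These are $s-1$ and $d-s$ equations respectively. They are independent because $\Pi\theta=0$. Thus $K(\theta,y)$ is locally a manifold of codimension $d-1$.

Restricting the equations to $V_S$, with $n=|S\cap I|\ge1$, gives $b(S)=d-s+\min\{n,s-1\}$. This is symmetric in the support vectors, so their exposures are equal. By Lemma 3 they sum to $d-1$.

The maximum-margin problem is strictly convex, so its KKT direction is unique and hence isolated. Theorem 5 gives both conclusions. □

Now suppose that the first layer is fully connected:

$$\theta=(\tilde\theta,W),\qquad\Phi(\theta,x)=\Psi(\tilde\theta,Wx),$$

with $\Psi$ locally Lipschitz. For $x\ne0$, the linear map $(\tilde\theta,W)\mapsto(\tilde\theta,Wx)$ is onto, so Clarke's chain rule holds with equality [15, Theorem 2.3.10]. The stationarity condition in Definition 1 becomes

$$\tilde\theta=\sum_{i\in I}\lambda_iy_ia_i,\qquad W=\sum_{i\in I}c_ix_i^\top,\qquad c_i=\lambda_iy_i\delta_i,\tag{5}$$

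where $(a_i,\delta_i)\in\partial\Psi(\tilde\theta,Wx_i)$. The vector $\delta_i$ is the signal backpropagated to the first layer.

Set $c_i=0$ outside $I$, and let $\operatorname{rk}(S)=\dim\operatorname{span}\{c_i:i\in S\}$. Define $\sigma_i$ by (1) with $\operatorname{rk}$ in place of $b$.

**Corollary 11** (Networks of any depth). *Suppose that the first layer is fully connected and $s\le d$. With $r=\operatorname{rank}W$,*

$$(d-s)\sigma_i\ \le\ e_i\ \le\ r+(d-r)\sigma_i.\tag{6}$$

*In particular:*

- *If $(k+1)s<d$, every example with $c_i\ne0$ is recovered.*
- *If any $r$ of the vectors $(c_i)_{i\in I}$ are independent, every support vector satisfies $|e_i-rd/s|\le r$.*

*Proof.* The support vectors are almost surely independent, so $\operatorname{rk}(I)=r$.

For $X'\in K(\theta,y)$ near $X$, the support indices of $X'$ lie in $I$. With $\Pi$ and $\Pi'$ as above, (5) gives

$$0=\Pi'W^\top=-\Pi'\sum_{i\in I}(x'_i-x_i)c_i^\top.$$

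Hence $T\subseteq T_1:=\{v:\sum_i\Pi v_ic_i^\top=0\}$. The subspace $T_1$ has $b_1(S)=(d-s)\operatorname{rk}(S)$.

Conversely, let

$$T_0=\Big\{v:\ Wv_i=0\text{ for all }i,\quad\sum_ic_iv_i^\top=0\Big\}.$$

A small perturbation in $T_0$ preserves every $Wx_i$ and both equations in (5). Thus $T_0\subseteq T$. Since $\dim(T_0\cap V_S)=(d-r)(|S|-\operatorname{rk}(S))$, this subspace has $b_0(S)=r|S|+(d-r)\operatorname{rk}(S)$. Monotonicity in $T$, from (2), proves (6).

If $c_i\ne0$, taking $R=S\cap I$ in (1) gives $\sigma_i\ge1/s$. Under the independence hypothesis, symmetry and Lemma 3 give $\sigma_i=r/s$ on $I$. The two consequences follow. □

Under this independence hypothesis, and for $s\ll d$, the threshold is at $ks\approx rd$. Width and depth affect it only through $r$ and $s$.

There is also a converse here without isolation. If $k>r+(d-r)\sigma_i$, apply Lemma 9 to $T_0$ and use the implicit function theorem. This gives a curve of datasets on the generator along which $x_i$ moves and $\theta$ remains a KKT direction.

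The next result allows more support vectors than input dimensions.

**Corollary 12** (Large datasets). *Let $\Phi$ be a fully connected ReLU network without biases. Suppose that no pre-activation vanishes at a support vector, and that the $s$ gradients $\nabla_\theta\Phi(\theta,x_i)$, $i\in I$, are independent. Put $q=\operatorname{rk}(I)$. Then at least*

$$\frac{dq-(k+1)s}{d-k}$$

*examples are recovered. If also $dq>(k+1)s$ and any $q$ of the vectors $(c_i)_{i\in I}$ are independent, all but at most $s/(d-k)$ support vectors are recovered.*

*Proof.* For $X'\in K(\theta,y)$ near $X$, the vectors $\delta_i$, $i\in I$, are unchanged. Independence of the gradients implies that the multipliers $\lambda'$ tend to $\lambda$ as $X'\to X$. Subtracting the two versions of (5) gives

$$\sum_{i\in I}\lambda'_iy_i\delta_i(x'_i-x_i)^\top\in\operatorname{span}\{\delta_ix_i^\top:i\in I\}.$$

So $v\mapsto\sum_ic_iv_i^\top$ sends $T$ into a space of dimension at most $s$. Its rank on $V_S$ is $d\operatorname{rk}(S)$, and therefore

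$$b(S)\ge d\operatorname{rk}(S)-s.$$

If $n$ exposures exceed $k$, Lemma 3 gives $dq-s\le dn+k(s-n)$. This is the first claim.

For the second, put $m=s-n$ and apply Lemma 3 to $\{i:e_i\le k\}$. We obtain $d\min\{m,q\}-s\le km$. The hypothesis $dq>(k+1)s$ excludes $m\ge q$, leaving $(d-k)m\le s$. □

## 5 Reconstruction after finite training time

So far we have used the exact limiting direction. For a random generator with well-separated latents, a finite search works with any weights that have a large enough margin. Searching a generator for inputs with a large response is the idea behind generative model inversion [16]. The gap between training points and fresh points was used for membership inference in [6].

In the next result, the following model replaces Assumption 4. Fix $0<\tau\le1/10$, $0<\eta<1$, $L\ge1$ and $d\ge16N$.

- The coordinates of $G$ are independent centred Gaussian fields with covariance $d^{-1}e^{-|z-z'|^2/2}$.
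- The latents are fixed points in the ball of radius $L$, at mutual distances at least $\Delta=\sqrt{8\log(6d/\tau)}$.
- The labels are fixed, and $W\ne0$ is any matrix computed from the dataset and an independent seed.

Take a $\tau$-net $\Gamma$ of the ball with $|\Gamma|\le(3L/\tau)^k$, and put

$$f(z)=|WG(z)|,\qquad\nu=\frac{\|W\|_F+\|W\|_{\rm op}\sqrt{2\log(|\Gamma|/\eta)}}{\sqrt d}.$$

Call $z\in\Gamma$ a *peak* if $f(z)\ge\nu/\tau$ and $z$ maximises $f$ among the net points within distance $\Delta/2$ of it.

**Proposition 13** (Reconstruction by a finite search). *In this model, with probability at least $1-\eta-2e^{-d/32}$, every peak is within $6\tau$ of a training latent, and every $z_i$ with $|Wx_i|\ge2\nu/\tau$ is within $6\tau$ of a peak.*

*Proof.* Put $\beta=e^{-\Delta^2/8}=\tau/(6d)$ and $\Sigma_{ij}=e^{-|z_i-z_j|^2/2}$. Then $\|\Sigma-\mathrm{Id}\|_{\rm op}\le N\beta<0.002$. The data matrix is $d^{-1/2}\Sigma^{1/2}$ times a standard Gaussian $N\times d$ matrix. The singular values of the latter lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [17]. Taking $t=\sqrt d/4$, we may assume that those of $X$ lie in $[0.49,2]$.

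Fix $z\in\Gamma$ with nearest training latent $z_i$. Write $u=|z-z_i|$, $\bar u=\min\{u,1\}$, $f_i=|Wx_i|$ and $\kappa_j=e^{-|z-z_j|^2/2}$. Given $X$, the vector $G(z)$ is Gaussian with mean $\sum_j(\Sigma^{-1}\kappa)_jx_j$. Its covariance is $(v/d)\mathrm{Id}$, where $v\le1-\kappa_i^2\le\bar u^2$.

Let $\mathbf 1_i$ be the $i$th coordinate vector. Every entry of $\kappa-\kappa_i\Sigma\mathbf 1_i$ has magnitude at most $\beta$. Hence the conditional mean differs from $\kappa_ix_i$ by at most $4\beta\sqrt N\le\tau/\sqrt d$.

For a standard Gaussian vector $g$, concentration gives $|Wg|\le\|W\|_F+t\|W\|_{\rm op}$ with probability at least $1-e^{-t^2/2}$. Condition on $X$ and the seed, and take a union bound. Except with probability $\eta$,

$$\big|f(z)-e^{-u^2/2}f_i\big|\le\nu(\bar u+\tau)\qquad\text{for all }z\in\Gamma.\tag{7}$$

Suppose $f(z)\ge\nu/\tau$. Then (7) gives $e^{-u^2/2}f_i\ge0.8\nu/\tau$. Since $f_i\le2\nu\sqrt d$, we obtain

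$$u\le\sqrt{\log d}\le0.36\Delta,\qquad\nu\le1.25\tau f_i.\tag{8}$$

Let $z_i^*$ be a net point within $\tau$ of $z_i$. By (7), $f(z_i^*)\ge(1-\tau^2/2)f_i-2\tau\nu$. If also $f(z)\ge f(z_i^*)$, then (7) and (8) give

$$0.39\,\bar u^2\le1-e^{-u^2/2}\le1.25\tau\bar u+4.25\tau^2,$$

which forces $u<6\tau$. Every peak satisfies both suppositions, because $\Delta>7$ and so $0.36\Delta+\tau<\Delta/2$. This proves the first claim.

If $f_i\ge2\nu/\tau$, then $f(z_i^*)\ge\nu/\tau$. Let $z$ maximise $f$ over the net points within $0.36\Delta$ of $z_i$. We have just shown that $|z-z_i|<6\tau$. By (8), a net point with a larger score is within $0.36\Delta$ of a different training latent. Its distance from $z$ is at least $0.64\Delta-6\tau>\Delta/2$. Thus $z$ is a peak. □

To apply this to a network with a fully connected first layer, suppose that $|\Psi(\tilde\theta,v)|\le\Lambda|v|$ for all $v$, where $\Lambda>0$. Suppose also that its margin is at least $\mu\Lambda\|W\|_F/\sqrt N$. Then $|Wx_i|\ge\mu\|W\|_F/\sqrt N$, and every example is found provided that

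$$d\ \ge\ \frac{8N}{\mu^2\tau^2}\left(1+\frac{2k\log(3L/\tau)+2\log(1/\eta)}{r_*}\right),\qquad r_*=\frac{\|W\|_F^2}{\|W\|_{\rm op}^2}.$$

For linear classifiers, the singular value bound shows that the maximum margin is at least $0.49/\sqrt N$. Any classifier with half the maximum margin therefore has $\mu\ge1/5$. For fixed $\tau$ and $\eta$, dimension $d=O(Nk\log(3L))$ suffices. The search evaluates the generator $|\Gamma|$ times, which is exponential in $k$ but not in $N$.

Finally we return to AdaDelta [18]. Let $\mathcal L(\theta)=\sum_i\ell(y_i\Phi(\theta,x_i))$, where $\ell$ is the exponential or logistic loss. For $\varepsilon>0$ and $0<\rho<1$, the flow of [1] is

$$\dot\theta=-h\odot g,\qquad h^2=\frac{\varepsilon+D}{\varepsilon+Q},\qquad\dot D=(1-\rho)(h^2g^2-D),\qquad\dot Q=(1-\rho)(g^2-Q).$$

Here $g(t)\in\partial\mathcal L(\theta(t))$, operations are elementwise, $D(0)=0$ and $Q(0)=(1-\rho)g(0)^2$. Solutions are locally absolutely continuous and defined for all $t\ge0$.

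**Theorem 14** (A special case of Theorems 2 and 3 in Wang et al., 2021 [19]). *Let $\Phi$ be as in Section 2, and let $\dot\theta=-a(t)\odot g(t)$ with $g(t)\in\partial\mathcal L(\theta(t))$. Suppose that $a(t)\to(1,\dots,1)$, that $\frac{d}{dt}\log a(t)$ is integrable, and that $\mathcal L(\theta(t_0))<\ell(0)$ for some $t_0$. Then $\theta(t)/|\theta(t)|$ converges to a KKT direction.*

**Corollary 15** (Posterior sampling reconstructs from AdaDelta weights). *Assume items 1 and 2 of Assumption 4. Let $\theta(t)$ be an AdaDelta flow chosen as a Borel function of $(X,y,\xi)$, with $\xi$ an independent seed. Condition on the event that its loss falls below $\ell(0)$, assumed to have positive probability. The flow converges in direction to a KKT direction $\theta$; let $e_i$ be the exposures there.*

*Let $X^t$ be sampled from the conditional law of $X$ given $\theta(t)$. For almost every $A$, every $i$ and every $\alpha>0$,*

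$$\Pr\Big(e_i>k\ \text{ and }\ \min_j|x_j^t-x_i|>\alpha\Big)\longrightarrow0\qquad(t\to\infty).$$

*Proof.* We use the identity found in [1], which follows from the quotient rule and does not require linearity:

$$\frac{d}{dt}h^2=\frac{\varepsilon(1-\rho)(1-h^2)}{\varepsilon+Q}.$$

Since $0<h(0)\le1$, each component of $h$ is nondecreasing and at most $1$. The chain rule for definable locally Lipschitz functions (see [19]) gives $\frac{d}{dt}\mathcal L=-\sum_jh_jg_j^2$ almost everywhere. Hence $\int_0^\infty|g|^2\,dt<\infty$, and $Q$ is bounded. The identity now gives $h\to(1,\dots,1)$, and monotonicity makes $\frac{d}{dt}\log h$ integrable. Theorem 14 supplies the limit $\theta$.

Fix $A$ for which Theorem 5 holds for this limit, defined arbitrarily on unsuccessful runs. After conditioning, the triple $(z,y,\theta)$ almost surely has three properties: the latents are distinct, $\theta$ is a KKT direction, and $E(\theta)$ is contained in the dataset. Given $\eta>0$, Lusin's theorem provides a compact set $C$ of such triples that has probability at least $1-\eta$ and on which $e_i$ is continuous. Since $e_i$ takes finitely many values, $C\cap\{e_i>k\}$ is also compact.

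Suppose two triples in $C$ have the same $\theta$ and the first has $e_i>k$. Its example $x_i$ belongs to $E(\theta)$, and hence to the second dataset. By compactness, there is $\alpha'>0$ such that $x_i$ is within $\alpha$ of the second dataset whenever the two directions differ by less than $\alpha'$.

Draw $X^t$ together with a whole training run from the conditional law given $\theta(t)$. Let $\theta^t$ be the limiting direction of that run. Both runs have the same law and agree at time $t$. Both $\theta$ and $\theta^t$ therefore differ from $\theta(t)/|\theta(t)|$ by an amount tending to zero in probability, so $|\theta-\theta^t|\to0$ in probability. Both triples lie in $C$ with probability at least $1-2\eta$. The upper limit of the probability in the statement is thus at most $2\eta$, and $\eta$ was arbitrary. □

In the linear setting of [1], an ideal diffusion model conditioned on the AdaDelta weights therefore recovers every support vector in the limit when $ks<d-1$. When $ks>d-1$, the limiting direction does not allow exact recovery of any of them.
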